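\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

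\title[Contact of a self-propelled solid with a wall]
{Contact of a self-propelled solid with a wall, in a viscous fluid:\\
The critical regularity of the deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A solid swims, by changing its shape, in a bounded container of dimension
$d=2$ or $3$. The fluid obeys the incompressible Navier-Stokes equations with
the no-slip condition. We ask whether the solid can reach the wall in finite
time. If the solid and its deformation are of class $C^{d+1}$ in space, and
$C^1$ in time, we prove that a contact with finite energy requires the solid
to seal off a pocket of fluid or to get wedged. In particular it never takes
place at a single point. No convexity or symmetry is assumed. We then show, in
any container whose wall has a flat piece, that the exponent $d+1$ is optimal
and that the energy bound is needed. For each $\alpha<1$ we construct a solid,
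initially at rest close to the wall, and a small deformation, both of class
$C^{d,\alpha}$, which lead to a contact at a single point with finite energy.
We also construct a solid and a small deformation of class $C^\infty$ which
lead to such a contact with bounded velocities and infinite dissipation.
\end{abstract}

\maketitle

\section{Introduction}
This paper deals with a deformable solid in a viscous incompressible fluid, and
with its ability to reach the wall of the container without external help. The
container $\cO$ is a smooth bounded domain of $\R^d$, with $d\in\{2,3\}$. At
time $t$ the solid fills a domain $\cS(t)\subset\cO$ with connected boundary,
and the fluid fills $\cF(t)=\cO\setminus\overline{\cS(t)}$. We write
$\cS=\cS(0)$ and assume that $\dist(\cS,\p\cO)>0$.

\subsection{Presentation of the model}
We use the model of San Mart\'in, Scheid, Takahashi and Tucsnak \cite{SMSTT},
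as formulated by Court \cite{Court1}. The particle of the solid which starts
from $z$ is located at
\begin{equation}\label{decomp}
X(z,t)=h(t)+\mathbf{R}(t)X^*(z,t),\qquad z\in\overline{\cS}.
\end{equation}
The center of mass $h$ and the rotation $\mathbf{R}$, with angular velocity
$\omega$ and $\mathbf{R}(0)=\mathrm{Id}$, are unknowns. The deformation $X^*$,
with $X^*(z,0)=z-h(0)$, is the control. It is subject to four hypotheses, the
last two of which express self-propulsion:
\begin{description}
\item[H1] $X^*(\cdot,t)$ is a diffeomorphism of $\overline{\cS}$ onto its image;
\item[H2] the volume of this image is constant;
\item[H3] $\int_{\cS}X^*\dd z=0$;
\item[H4] $\int_{\cS}X^*\wedge\p_tX^*\dd z=0$.
\end{description}
The fluid has density $1$ and viscosity $\nu>0$. The solid has a constant
initial density $\rho_{\cS}>0$, a mass $M$ and an inertia tensor $I(t)$. Let
$\sigma(u,p)=2\nu D(u)-p\,\mathrm{Id}$, where $D(u)$ is the symmetric gradient,
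and let $\nn$ be the unit normal pointing out of the fluid. The system is
\begin{align}
\p_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=0,\quad \dv u=0
  &\qquad\text{in }\cF(t),\label{first}\\
u=0\ \text{ on }\p\cO,\qquad u(X(z,t),t)=\p_tX(z,t)
  &\qquad\text{for }z\in\p\cS,\\
Mh''=-\int_{\p\cS(t)}\sigma(u,p)\nn\dd\Gamma,&\label{newton1}\\
(I\omega)'=-\int_{\p\cS(t)}(\xx-h)\wedge\sigma(u,p)\nn\dd\Gamma.&\label{last}
\end{align}

\subsection{The contact problem}
In dimension 2, strong solutions exist as long as the solid stays away from the
wall \cite{SMSTT}. The existence theory in dimension 3 \cite{Court3} and the
stabilization theorems of \cite{Court1,Court2} also concern a solid at a
positive distance from it. A passive rigid ball never reaches a flat no-slip
wall in finite time. A swimmer, however, supplies energy and can reshape the
film of fluid which separates it from the wall, and one would like to know
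whether this is enough.

Consider a strong solution on $[0,T)$. We say that it has \emph{finite energy}
if
\begin{equation}\label{energy}
\sup_{t<T}\Big(\|u(t)\|_{L^2(\cF(t))}+|h'(t)|+|\omega(t)|\Big)
+\int_0^T\|\nabla u(t)\|^2_{L^2(\cF(t))}\dd t<\infty.
\end{equation}
Physically, the work done by the solid remains bounded. When $h'$ and $\omega$
are bounded the solid has a final position $\cS(T)$, and the \emph{contact set}
is
\[
\cC=\p\cS(T)\cap\p\cO.
\]

\subsection{The main results and the strategy}
Admissible deformations and strong solutions are defined in
section~\ref{secdef}. The first result is an obstruction, valid for all shapes.

\begin{theorem}\label{thA}
Let $\cS$ be of class $C^{d+1}$ and let
$X^*\in C^1([0,T];C^{d+1}(\overline{\cS}))$ be admissible. Consider a strong
solution of \eqref{first}--\eqref{last} on $[0,T)$ with finite energy. If
$\cC\neq\emptyset$, then at least one of the following holds.
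\begin{enumerate}
\item[(a)] The solid seals off a pocket: $\cF(T)$ is not connected.
\item[(b)] The solid is wedged: there are points $\xx_1,\dots,\xx_m\in\cC$ and
numbers $\lambda_i>0$ such that, with $\nn$ the outer normal of $\cO$,
\[
\sum_{i=1}^m\lambda_i\,\nn(\xx_i)=0,\qquad
\sum_{i=1}^m\lambda_i\,\xx_i\wedge\nn(\xx_i)=0.
\]
\end{enumerate}
In particular, $\cC$ is never a single point.
\end{theorem}

The two alternatives describe a suction cup and a body braced between several
parts of the wall. The second result shows that a swimmer can do without either
of them if its deformation is slightly less regular, or if its energy is not
limited.

\begin{theorem}\label{thB}
Assume that $\p\cO$ is flat near a point $\xx_*$, and let $T,\nu,\rho_{\cS}>0$.
In each of the two cases below there exist a solid $\cS$, an admissible
deformation $X^*$ on $[0,T]$ and a strong solution of
\eqref{first}--\eqref{last} on $[0,T)$, starting from rest, such that $u$, $h'$
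and $\omega$ are bounded and $\cC=\{\xx_*\}$.
\begin{enumerate}
\item[(i)] For any given $\alpha\in(0,1)$: the solid is of class
$C^{d,\alpha}$, $X^*\in C^\infty([0,T];C^{d,\alpha}(\overline{\cS}))$, and the
solution has finite energy.
\item[(ii)] The solid is of class $C^\infty$,
$X^*\in C^\infty(\overline{\cS}\times[0,T])$, and
$\int_0^T\|\nabla u\|_{L^2(\cF(t))}^2\dd t=\infty$.
\end{enumerate}
The displacement $X^*-X^*(\cdot,0)$ can be taken arbitrarily small in the
corresponding space.
\end{theorem}

Thus the critical regularity for a one-point contact with finite energy is
$C^3$ in the plane and $C^4$ in space. Case (ii) shows that a strong solution
can break down under a small deformation which is smooth up to the final time,
even in dimension 2 and for a solid which is not confined by the container. In
Theorem~\ref{thB} the solid is produced by the proof. It is close to a convex
body with a flat face and it starts near the wall. We do not claim that the
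contact persists when the data are perturbed.

Theorem~\ref{thA} is proved in two steps. We first follow the volume of fluid
under small pieces of the solid. This shows that the Hessian of the gap $H$
cannot vanish at a contact point, and it is here that the exponent $d+1$
appears. The Hessian may still be degenerate, and $\cC$ may be a curve. One
direction of convexity is nevertheless enough to build a test function which
lifts the solid off the wall. When (a) and (b) fail, this function gives a bound
on $\int 1/H$, which excludes contact.

For Theorem~\ref{thB} we start from the Reynolds equation of lubrication. We
design a stroke which lowers the central part of a film, while a peristaltic
wave on the rim cancels the total force at every instant. This stroke is
repeated at smaller and smaller scales. Rather than solving the Navier-Stokes
equations in a degenerating domain, we then solve them in the whole container,
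with a force located just above the film. The solid is found afterwards, as a
region carried by this flow which contains the support of the force. Its
boundary is constructed backward from the time of contact, because errors of
position are then contracted relatively to the thickness of the film.

The absence of contact for a rigid disc is due to Hesla \cite{Hesla} and
Hillairet \cite{Hillairet}, and for a ball to Hillairet and Takahashi
\cite{HT1}, who also found a grazing collision in a special container
\cite{HT2}. G\'erard-Varet and Hillairet \cite{GVH} proved that a plane rigid
body with a tip $|x|^{1+\alpha}$, falling under gravity, reaches the wall
exactly when $\alpha<1/2$. Our use of a lubrication profile as a test function
comes from these works. The first step of our proof extends to deformable bodies
an idea of Starovoitov \cite{Starovoitov}. The quantity $\int1/H$ is the
thin-film entropy of Bernis and Friedman \cite{BF}; Grandmont and Hillairet
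\cite{GH} used it to exclude contact for a viscoelastic beam. For swimmers,
collisions are studied in \cite{BGP} in a Stokes model with a rigid body and a
propulsion force. Peristaltic pumping in thin films is classical
\cite{SJW,CBH}. We know of no earlier counterpart of either theorem for system
\eqref{first}--\eqref{last}.

\subsection{Plan}
Section~\ref{secdef} contains definitions and two standard lemmas.
Theorem~\ref{thA} is proved in section~\ref{secA}. The strokes are built in
section~\ref{secstroke}, the flow in section~\ref{secflow}, and the solid with
its deformation in section~\ref{secsolid}.

\section{Definitions and notation}\label{secdef}
A \emph{rigid field} is a time-independent field
$\kappa(\xx)=e+\varpi\wedge\xx$, with the usual convention for $d=2$.

\begin{definition}
A deformation $X^*\in C^1([0,T];C^1(\overline{\cS}))$ is \emph{admissible} if
{\bf H1}--{\bf H4} hold for every $t\in[0,T]$. A \emph{strong solution} on
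$[0,T)$ is a solution of \eqref{first}--\eqref{last} such that, on each
$[0,T']$ with $T'<T$, the solid stays at a positive distance from $\p\cO$, the
functions $u,\nabla u,\nabla^2u,\p_tu,\nabla p$ are square integrable in space
and time, and $h'$ and $I\omega$ are absolutely continuous.
\end{definition}

Under {\bf H3} and {\bf H4}, the laws \eqref{newton1}--\eqref{last} are
equivalent to
\begin{equation}\label{newton}
\ddt\,\rho_{\cS}\int_{\cS}\p_tX\cdot\kappa(X)\dd z
=-\int_{\p\cS(t)}\sigma(u,p)\nn\cdot\kappa\dd\Gamma
\qquad\text{for all rigid fields }\kappa.
\end{equation}

\begin{lemma}\label{lemframe}
Let $X(\cdot,t)$ be embeddings of $\overline{\cS}$ which depend smoothly on
$t\in[0,T]$, with images of constant volume and $X(\cdot,0)=\mathrm{Id}$. Then
$X$ has the form \eqref{decomp}, with $h$ and $\mathbf{R}$ smooth and $X^*$
admissible.
\end{lemma}

\begin{proof}
Let $h$ be the mean of $X$. Define $\omega$ by
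$I\omega=\rho_{\cS}\int_{\cS}(X-h)\wedge\p_tX\dd z$, let $\mathbf{R}$ have
angular velocity $\omega$, and put $X^*=\mathbf{R}^T(X-h)$. Then
{\bf H1}--{\bf H3} are clear, and {\bf H4} follows from
$\mathbf{R}\p_tX^*=\p_tX-h'-\omega\wedge(X-h)$.
\end{proof}

We shall use the classical theory of the problem without solid,
\begin{equation}\label{NS}
\p_tw-\Delta w+(w\cdot\nabla)w+\nabla\pi=g,\quad\dv w=0\ \text{ in }\cO,
\qquad w=0\ \text{ on }\p\cO,
\end{equation}
with $g$ smooth, on a time interval $(t_1,t_2)$ of length at most $1$.

\begin{lemma}\label{lemNS}
\begin{enumerate}
\item[(a)] A strong solution of \eqref{NS} is unique, and can be continued as
long as it is bounded. If $w(t_1)=0$ and $\|g\|_{L^\infty}$ is small, it exists
on the whole interval and $\|w\|_{L^\infty}\le C\|g\|_{L^\infty}$.
\item[(b)] For each $k$ there is $N_k$ such that, if $\Lambda\ge2$ bounds
$\|w\|_{L^\infty}$ and $\|g\|_{C^{N_k}}$, then
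\[
\|w\|_{C^k(\overline{\cO}\times(t_1+1/\Lambda,\,t_2))}\le\Lambda^{N_k}.
\]
\end{enumerate}
\end{lemma}

See \cite{Heywood,Temam,Sohr}. Part (b) comes from the usual $L^2$ and $H^1$
energy estimates for $w,\p_tw,\p_t^2w,\dots$, with cutoffs in time, and from the
regularity of the stationary Stokes problem. When $w$ is bounded, the right-hand
side of each estimate is a polynomial in quantities already estimated, which
gives the polynomial dependence on $\Lambda$.

\section{Contacts with finite energy: Proof of Theorem \ref{thA}}\label{secA}
In this section the hypotheses of Theorem~\ref{thA} hold, $t<T$ is close to $T$,
and constants do not depend on $t$. By \eqref{energy}, $X$ is Lipschitz on
$[0,T]$ with values in $C^{d+1}(\overline{\cS})$. We set
\[
\cD(t)=\|\nabla u(t)\|_{L^2(\cF(t))}^2,\qquad
E(t)=\int_{\p\cS(t)}\frac{\dd\Gamma}{\dist(\cdot,\p\cO)} .
\]

\subsection{The Hessian of the gap at a contact point}
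Take a point of $\cC$ as the origin. The two boundaries are tangent there.
Choose Cartesian coordinates $(x,x_d)$, $x\in\R^{d-1}$, in which $\cO$ is
locally $\{x_d>\phi(x)\}$ with $\nabla\phi(0)=0$, and put $y=x_d-\phi(x)$. Near
the origin the fluid is $\{0<y<H(x,t)\}$. We write vector fields as
\[
v=Jv_\parallel+v_\perp e_d,\qquad J\xi=(\xi,\nabla\phi\cdot\xi),
\]
so that $\dv v=\dv_xv_\parallel+\p_yv_\perp$ in the variables $(x,y)$. Let
$U=u_\parallel(x,H,t)$ and $q=\int_0^Hu_\parallel\dd y$. The boundary conditions
give
\begin{equation}\label{mass}
\p_tH=u_\perp(x,H,t)-U\cdot\nabla H=-\dv q .
\end{equation}
The functions $H$ and $u(x,H,t)$ are bounded in $C^{d+1}$, hence $\p_tH$ is
bounded in $C^d$. Since $H\ge0$, and since $u=0$ for $y=0$, we have in a smaller
neighborhood
\begin{equation}\label{hardy}
|\nabla H|\le C\sqrt H,\qquad
\iint\frac{|u|^2}{H^2}\dd y\dd x+\int\frac{|q|^2}{H^3}\dd x\le C\cD .
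\end{equation}

\begin{proposition}\label{prophess}
We have $\nabla^2H(0,T)\ne0$.
\end{proposition}

\begin{proof}
Fix a nonzero smooth function $\varphi\ge0$ supported in the unit ball of
$\R^{d-1}$, and for small $\ell>0$ set
\[
\mu_\ell(t)=\ell^{-2d}\int H(x,t)\,\varphi(x/\ell)\dd x .
\]
On $\{|x|<\ell\}$ the nonnegative function $H$ differs from a polynomial of
degree $d$ by $O(\ell^{d+1})$. All norms on such polynomials are equivalent, so
\[
\sup_{|x|<\ell}H\le C\ell^{d+1}(1+\mu_\ell).
\]
By \eqref{mass} and \eqref{hardy},
\[
|\mu_\ell'|\le C\ell^{-2d-1}\cD^{1/2}\Big(\int_{|x|<\ell}H^3\dd x\Big)^{1/2}
\le C\cD^{1/2}(1+\mu_\ell)^{3/2},
\]
with $C$ independent of $\ell$, because $(d-1)+3(d+1)=2(2d+1)$. Therefore
\[
(1+\mu_\ell(T))^{-1/2}\le(1+\mu_\ell(t))^{-1/2}+C\int_t^T\cD^{1/2}.
\]
For $t<T$ we have $H(0,t)>0$, so $\mu_\ell(t)\to\infty$ as $\ell\to0$. Letting
$\ell\to0$ and then $t\to T$, we find that $\mu_\ell(T)\to\infty$. Hence
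$H(x,T)$ is not $O(|x|^{d+1})$. If its Hessian vanished at $0$, its cubic terms
would vanish as well, by nonnegativity, and this would be a contradiction.
\end{proof}

\subsection{Construction of a test function}
Assume from now on that $\cC\neq\emptyset$ and that both (a) and (b) fail. The
convex hull of the compact set $\{(\nn,\xx\wedge\nn):\xx\in\cC\}$ does not
contain $0$. By separation, there is a rigid field $\kappa$ which points
strictly into $\cO$ at each point of $\cC$. We construct a divergence-free field
$v$ in $\cF(t)$, equal to $\kappa$ on $\p\cS(t)$ and to $0$ on $\p\cO$.

\emph{Choice of charts.} Near a point of $\cC$, set
\[
N=(-\nabla\phi,1),\qquad A=|N|^2J^TJ,\qquad L=\dv(A^{-1}\nabla H).
\]
At $(0,T)$ we have $L=\Delta H>0$ by Proposition~\ref{prophess}, and we may
rotate the axes so that $\p_1^2H>0$. Choose a box $\{|x_1|<r_1,\ |x_2|<r_2\}$
(without $x_2$ if $d=2$) on which $\p_1^2H$, $L$ and
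$(\kappa_\perp-\kappa_\parallel\cdot\nabla H)|_{y=H}$ are bounded below by a
positive constant. If $r_2$ and $T-t$ are small, $x_1\mapsto H$ attains its
minimum at a point $x_1^\circ(x_2,t)\in(-r_1/4,r_1/4)$. This point is $C^1$ in
$x_2$ and Lipschitz in $t$, and
\begin{equation}\label{convex}
|x_1-x_1^\circ|\le C\sqrt H .
\end{equation}
In particular $H\ge H_{\min}>0$ where $|x_1|\ge r_1/2$.

Cover $\p\cS(T)$ by finitely many open sets of two kinds: neighborhoods of
points of $\cC$ lying above $\{|x_1|<r_1/2,\ |x_2|<r_2\}$ in such a \emph{gap
chart}, and small boxes away from the wall. Take a subordinate smooth partition
of unity near $\p\cS(T)$, independent of time. For each of its elements
$\chi\ge0$ we extend $\chi\kappa$ to the fluid, in such a way that the
divergence is supported in a fixed compact subset of $\cF(T)$.

\emph{Boxes away from the wall.} The solid is locally $\{x_d>G(x,t)\}$. Take
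\[
\beta(x_d)\Big(\chi\kappa
+e_d\int_{x_d}^{G(x,t)}(\kappa\cdot\nabla\chi)(x,s)\dd s\Big),
\]
where $\beta=1$ near the graph and on the support of $\chi$, and $\beta=0$ near
the bottom of the box. The field in parentheses is divergence-free. The
extension and its divergence are uniformly Lipschitz in space and time.

\emph{Gap charts.} Evaluating $\chi$ and $\kappa$ at $y=H$, define
\[
K=\chi\kappa_\parallel,\qquad
g=\chi(\kappa_\perp-\kappa_\parallel\cdot\nabla H),\qquad c=g/L,
\]
\[
Q=-cA^{-1}\nabla H
+e_1\int_{x_1^\circ}^{x_1}\nabla c\cdot A^{-1}\nabla H\dd x_1 .
\]
Then $\dv Q=-g$ and $c\ge\chi/C$, and $c$, $\nabla c$, $\p_tc$ are bounded. On
the segment of integration $H$ is at most $H(x,t)$. So \eqref{hardy} and
\eqref{convex} give
\begin{equation}\label{Q}
Q=-cA^{-1}\nabla H+O(H),\qquad |Q|\le C\sqrt H .
\end{equation}
Moreover $\nabla Q$ and $\p_tQ$ are bounded. For $d=3$ this follows from the
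bounds on $H$ in $C^4$ and on $\p_tH$ in $C^3$. For $d=2$ it follows from
$Q=-\int_{x_1^\circ}^{x_1}g$.

Let $\zeta\in C_c^\infty(-r_1,r_1)$ equal $1$ on $[-r_1/2,r_1/2]$. Let
$\beta(y)$ be smooth, equal to $0$ for $y\le H_{\min}/3$ and to $1$ for
$y\ge2H_{\min}/3$. With $s=y/H$, set
\[
\Psi=(3s^2-2s^3)\,\zeta Q+(s^3-s^2)HK,\qquad
v_\parallel=\p_y\Psi,\qquad
v_\perp=-\dv_x\Psi+\zeta'(x_1)Q_1\,\beta(y).
\]
This field vanishes on the wall and near the sides of the box. At $y=H$ we have
$v_\parallel=K$ and
\[
v_\perp=-\dv(\zeta Q)+K\cdot\nabla H+\zeta'Q_1=\chi\kappa_\perp .
\]
Its divergence $\zeta'Q_1\beta'$ is supported in a fixed compact subset of
$\cF(T)$. Differentiating, and using \eqref{hardy} and \eqref{Q}, we obtain
\begin{equation}\label{vbounds}
|v|\le CH^{-1/2},\qquad|\nabla v|+|\p_tv|\le CH^{-3/2},\qquad
\nabla v=J\tau\otimes N+O(H^{-1}),
\end{equation}
where
\[
\tau=(6-12s)\frac{\zeta Q}{H^2},\qquad
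|\tau|\le CH^{-3/2},\qquad|\nabla_x\tau|\le CH^{-2}.
\]

\emph{Correction of the divergence.} The sum of all these fields has the
required boundary values. Its divergence has mean zero, because $\kappa$ has no
flux through $\p\cS(t)$. Since $\cF(T)$ is connected, this divergence is
supported in a fixed smooth connected domain $\Omega\Subset\cF(T)$. It is
bounded together with its time derivative. We remove it with the Bogovski\u{\i}
operator of $\Omega$ (see \cite[Chapter III]{Galdi}), which adds a term bounded
in $H^1_0(\Omega)$ together with its time derivative. This defines $v$.

\subsection{The entropy estimate}
Let $\mathcal{E}(t)$ be the sum of the integrals $\int c/H\dd x$ over the gap
charts. In each of them $H$ is comparable to the distance from $\p\cS(t)$ to the
wall, and $c\ge\chi/C$. Hence
\begin{equation}\label{EE}
\int\frac{\dd x}{H}\le CE\ \text{ in each chart},\qquad E\le C(1+\mathcal{E}).
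\end{equation}

\begin{lemma}\label{lemvisc}
We have $\displaystyle 2\int_{\cF(t)}D(u):D(v)=-6\,\mathcal{E}'+O(1+\cD+E)$.
\end{lemma}

\begin{proof}
The parts of $v$ which are bounded in $H^1$ contribute $O(\cD^{1/2})$. Consider
a gap chart. The remainder $O(H^{-1})$ in \eqref{vbounds} has $L^2$ norm
$O(E^{1/2})$, so it contributes $O(\cD+E)$. We have
\[
\nabla u=\p_yu\otimes N+(\nabla_xu,0),\qquad
\p_yu=J\p_yu_\parallel-(\dv_xu_\parallel)e_d,\qquad N\cdot J\tau=0 .
\]
Consequently
\[
2D(u):(J\tau\otimes N)=A\tau\cdot\p_yu_\parallel+B(x)[\nabla_xu,\tau],
\]
with $B$ bilinear and smooth in $x$. Integrate the last term by parts in $x$.
The interior term is at most $C\iint|u|H^{-2}\le C(\cD E)^{1/2}$. On $y=H$ the
velocity is bounded, so the boundary term is at most
$C\int|\tau||\nabla H|\le CE$.

For the first term, an integration by parts in $y$ and \eqref{Q} give
\begin{align*}
\iint A\tau\cdot\p_yu_\parallel
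&=\int\zeta AQ\cdot\Big(\frac{12q}{H^3}-\frac{6U}{H^2}\Big)\dd x\\
&=6\int c\,q\cdot\nabla\frac1{H^2}\dd x-6\int c\,U\cdot\nabla\frac1H\dd x
+O\Big(\int\frac{|q|}{H^2}\dd x+E\Big).
\end{align*}
By \eqref{hardy}, $\int|q|H^{-2}\le C(\cD E)^{1/2}$. Since $cU$ is compactly
supported and bounded in $C^1$, the second integral is $O(E)$. By \eqref{mass},
the first term equals
\[
6\int\frac{c\,\p_tH}{H^2}\dd x-6\int\frac{\nabla c\cdot q}{H^2}\dd x
=-6\ddt\int\frac cH\dd x+O(\cD+E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Set
\[
Y(t)=\int_{\cF(t)}u\cdot v+\rho_{\cS}\int_{\cS}\p_tX\cdot\kappa(X)\dd z .
\]
By \eqref{vbounds}, $v$ is bounded in $L^2$, so $Y$ is bounded. Multiplying
\eqref{first} by $v$ and using \eqref{newton}, we get
\[
Y'+2\nu\int_{\cF(t)}D(u):D(v)
=\int_{\cF(t)}u\cdot\big(\p_tv+(u\cdot\nabla)v\big).
\]
In a gap chart $H\p_tv$ is bounded in $L^2$ and $H^2\nabla v$ is bounded. By
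\eqref{hardy}, the corresponding part of the right-hand side is $O(1+\cD)$. The
other parts obey the same bound, by \eqref{energy} and the embedding
$H^1(\Omega)\subset L^4(\Omega)$. Lemma~\ref{lemvisc} and \eqref{EE} now give
\[
6\nu\,\mathcal{E}'\le Y'+C(1+\cD+\mathcal{E}).
\]
By Gronwall's lemma $\mathcal{E}$ is bounded, and so is $E$. By Fatou's lemma,
$1/H(\cdot,T)$ is integrable near a contact point. But $H(x,T)\le C|x|^2$, and
$|x|^{-2}$ is not locally integrable in $\R$ or $\R^2$. This contradiction shows
that (a) or (b) holds.

Finally, suppose that $\cC$ is one point. Then (b) is false. Each component of
$\cF(T)$ is adjacent to $\p\cS(T)\setminus\cC$, since $\cO$ is connected. The
set $\p\cS(T)\setminus\cC$ is connected, and the adjacent component is locally
constant along it. So (a) is false too.
\end{proof}

\section{Force-free strokes for the Reynolds equation}\label{secstroke}
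The rest of the paper proves Theorem~\ref{thB}. By rescaling time we take
$\nu=1$. We put $\xx_*=0$ and use coordinates $(x,y)\in\R^{d-1}\times\R$ in
which $\cO$ is $\{y>0\}$ near $0$. We also translate time, so that the contact
takes place at $t=0$.

\subsection{One stroke}
Let $B_r$ denote the ball of radius $r$ in $\R^{d-1}$. For $d=2$, radial
functions are even and radial fields are odd.

\begin{proposition}\label{propstroke}
There is a smooth radial function $\sH_0>0$, with $\sH_0-1\in C_c^\infty(B_1)$,
which has the following property. For each $\theta\in(0,1)$ there are smooth
functions $\sH(x,s)>0$ and $\sP\in C_c^\infty(B_1\times(0,1))$, radial in $x$,
such that
\[
\p_s\sH=\tfrac1{12}\dv(\sH^3\nabla\sP),\qquad
\int\sP(x,s)\dd x=0\qquad\text{for all }s\in\R,
\]
\[
\sH(\cdot,0)=\sH_0,\qquad\sH(x,1)=\theta\,\sH_0(2x)\ \text{ on }B_{1/2}.
\]
\end{proposition}

\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(3/4,1)$ with $0\le\chi\le1/2$. With $r=|x|$,
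consider the wave of phase $\vartheta$
\[
W(x,\vartheta)=-k^{-1}\chi(r)\cos(kr-\vartheta)\,\frac xr .
\]
We have $\dv W=\chi\sin(kr-\vartheta)+O(1/k)$. Put
\[
F(\vartheta)=\int\frac{x\cdot\p_\vartheta W}{(1+\dv W)^3}\dd x .
\]
By periodic averaging, as $k\to\infty$ and uniformly in $\vartheta$,
\[
kF(\vartheta)\longrightarrow\frac1{2\pi}\int\!\!\int_0^{2\pi}
r\,\chi\sin\psi\,\big(1-(1+\chi\sin\psi)^{-3}\big)\dd\psi\dd x .
\]
The integrand is nonnegative and not identically zero. Fix $k$ so large that
$F>0$ and $1+\dv W>0$ everywhere, and set $\sH_0=1+\dv W(\cdot,0)$.

Given $\theta$, choose a radial $g\in C_c^\infty(B_{3/4})$ of mean zero, with
$g>-1$ and $g=\theta\sH_0(2x)-1$ on $B_{1/2}$. Write $g=\dv G$, with $G$ a
smooth radial field supported in $B_{3/4}$. Let $\beta(s)$ increase from $0$ to
$1$, with $\beta'\in C_c^\infty(0,1)$. Since $F$ is positive and periodic, we
can define the phase by
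\[
F(\vartheta)\,\vartheta'=-\beta'\int\frac{x\cdot G}{(1+\beta g)^3}\dd x,
\qquad\vartheta(0)=0 .
\]
Set
\[
\sH=1+\beta g+\dv W(\cdot,\vartheta),\qquad
\mathsf{q}=-\beta'G-\vartheta'\p_\vartheta W .
\]
The supports of $G$ and $W$ are disjoint. Hence $\sH>0$,
$\p_s\sH+\dv\mathsf{q}=0$ and $\int x\cdot\mathsf{q}\,\sH^{-3}=0$. The radial
field $-12\,\mathsf{q}\,\sH^{-3}$ is the gradient of a radial function $\sP$
supported in $B_1$, and $(d-1)\int\sP=-\int x\cdot\nabla\sP=0$. The remaining
properties hold by construction.
\end{proof}

\subsection{A cascade of strokes}
Set $\ell_n=2^{-n}$, $t_n=-1/n$ and $I_n=[t_n,t_{n+1}]$. The $n$-th stroke has
width $\ell_n$ and height $\delta_n$, with $\delta_{n+1}=\theta_n\delta_n$. Its
profiles $\sH_n,\sP_n$ are those of Proposition~\ref{propstroke} for
$\theta=\theta_n$. The two cases of Theorem~\ref{thB} differ only in the choice
of $\theta_n$ and of an exponent $\gamma$.
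\begin{itemize}
\item In case (i), fix $\frac1{d+1}<\gamma<\frac1{d+\alpha}$, and take
$\theta_n=2^{-1/\gamma}$ and $\delta_n=\ell_n^{1/\gamma}$.
\item In case (ii), set $\gamma=0$ and $\delta_1=1$. Let $\theta_n$ run through
$1/2,1/3,\dots$, repeating each value so many times that $1/\theta_n$ and, for
each $k$, the $C^k$ norms of $\sH_n$, $1/\sH_n$ and $\sP_n$ are $O(n)$.
\end{itemize}
In both cases $0\le\gamma<1/d$, and
\begin{equation}\label{scales}
\ell_n=\delta_n^{\gamma+o(1)},\qquad\delta_{n+1}=\delta_n^{1+o(1)},\qquad
n=\delta_n^{o(1)} .
\end{equation}

We begin at a large index $n_0$. \emph{From now on, constants depend neither on
$n$ nor on $n_0$.} Let $s_n$ be the increasing affine map which sends the second
half of $I_n$ onto $[0,1]$. Start from
$H(x,t_{n_0})=\delta_{n_0}\sH_0(x/\ell_{n_0})$. For $t\in I_n$, $n\ge n_0$, keep
$H$ unchanged and take $P=0$ where $|x|>\ell_n$, and set
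\[
H=\delta_n\sH_n(x/\ell_n,s_n(t)),\qquad
P=\frac{\ell_n^2s_n'}{\delta_n^2}\,\sP_n(x/\ell_n,s_n(t))
\qquad\text{where }|x|\le\ell_n .
\]
The last property in Proposition~\ref{propstroke} makes successive strokes
match. So $H$ and $P$ are smooth for $t<0$, and
\begin{equation}\label{reynolds}
\p_tH=\tfrac1{12}\dv(H^3\nabla P),\qquad\int P\dd x=0 .
\end{equation}
The limit $H(\cdot,0)$ vanishes exactly at $x=0$.

Let $\delta(x,t)=\delta_n$, where $n\ge n_0$ is the largest index such that
$t\ge t_n$ and $|x|\le\ell_n$, with $n=n_0$ if there is none. This weight is
nonincreasing in $t$. We write $f\prec\delta^m$ if
\begin{equation}\label{symbol}
|\nabla_x^j\p_y^i\p_t^kf|\le C_{i,j,k,\eps}\,\delta^{m-\gamma j-i-\eps}
\qquad\text{for all }i,j,k\text{ and all }\eps>0,
\end{equation}
in the region $0\le y\le2H$. Exponents add under multiplication. By
\eqref{scales},
\[
H\prec\delta,\qquad 1/H\prec\delta^{-1},\qquad P\prec\delta^{2\gamma-2}.
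\]

\section{Definition of a flow in the whole container}\label{secflow}

\subsection{Approximate solutions in the film}
The lubrication flow associated with \eqref{reynolds} is
\[
v^0_\parallel=\tfrac12y(y-H)\nabla P,\qquad
v^0_\perp=-\int_0^y\dv_xv^0_\parallel\dd y .
\]
It satisfies $v^0_\parallel\prec\delta^\gamma$ and $v^0_\perp\prec\delta$, and
\begin{equation}\label{trace}
v^0=(0,\p_tH)\qquad\text{on }y=H .
\end{equation}
A sequence is said to be $O(\delta_n^\infty)$ if each of its $C^k$ norms, in
space and time, is $O(\delta_n^m)$ for every $m$. Given a field $\bar w$, we set
\[
\cN(v,p)=\p_tv-\Delta v+\nabla p+(\bar w\cdot\nabla)v+(v\cdot\nabla)\bar w
+(v\cdot\nabla)v .
\]

\begin{proposition}\label{propapprox}
Let $\bar w$ be a field which vanishes on $\p\cO$ and satisfies
$\|\bar w\|_{C^k}\le n^{C_k}$ on the second half of $I_n$, for all $k$. There
are smooth $V_n$ and $p_n$ on $\overline{\cO}\times I_n$, supported in
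$\{(x,t)\in\operatorname{supp}P,\ y\le2H\}$, with $\dv V_n=0$ and $V_n=0$ on
$\p\cO$, such that:
\begin{enumerate}
\item $\cN(V_n,p_n)=f_n+r_n$, where $r_n=O(\delta_n^\infty)$ and $f_n$ is
supported in $\{|x|\le\ell_n,\ 3H/2\le y\le2H\}$. Each $C^k$ norm of $f_n$ is
bounded by a power of $1/\delta_n$.
\item $V_{n,\parallel}\prec\delta^\gamma$, $V_{n,\perp}\prec\delta$ and
$\|V_n\|_{L^\infty}\to0$. For $y\le3H/2$,
\[
V_{n,\parallel}-v^0_\parallel\prec\delta^{1+\gamma},\qquad
V_{n,\perp}-v^0_\perp\prec\delta^2 .
\]
\item $\int_{\p\cO}\sigma(V_n,p_n)\nn\cdot\kappa\dd\Gamma=0$ for all rigid
fields $\kappa$.
\end{enumerate}
The estimates depend on $\bar w$ only through the constants $C_k$.
\end{proposition}

\begin{proof}
We work where $|x|\le\ell_n$, so that $\delta=\delta_n$. Say that a pair
$(v,p)$, or a residual $R$, has order $m$ if, respectively,
\[
v_\parallel\prec\delta^{\gamma+m},\quad v_\perp\prec\delta^{1+m},\quad
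p\prec\delta^{2\gamma-2+m};\qquad
R_\parallel\prec\delta^{\gamma-2+m},\quad R_\perp\prec\delta^{2\gamma-3+m}.
\]
Let $\cN_0(v,p)=(-\p_y^2v_\parallel+\nabla_xp,\ \p_yp)$. For $R$ of order $m$,
the formulas
\begin{equation}\label{inverse}
p=\int_0^yR_\perp,\qquad
v_\parallel=\int_0^y\!\!\int_0^{y'}(\nabla_xp-R_\parallel),\qquad
v_\perp=-\int_0^y\dv_xv_\parallel
\end{equation}
give a divergence-free solution of $\cN_0(v,p)=R$, of order $m$. For this
solution $v$, $\p_yv$ and $p$ vanish at $y=0$.

The remainder $\cN-\cN_0$ gains one order. Indeed, if $v$ has order $m$, the
largest linear terms are
\[
\Delta_xv_\parallel\prec\delta^{m-\gamma},\qquad
\p_y^2v_\perp\prec\delta^{m-1},
\]
and they form a residual of order $m+2-2\gamma\ge m+1$. If $v$ and $v'$ have
orders $m$ and $m'$, the two components of $(v\cdot\nabla)v'$ are
$\prec\delta^{\gamma+m+m'}$ and $\prec\delta^{1+m+m'}$. This also covers the
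terms with $\bar w$, since $\bar w\prec\delta$ has order $0$.

The pair $(v^0,P)$ has order $0$ and $\cN_0(v^0,P)=0$, so its residual has order
$1$. If the current residual $R$ has order $m\ge1$, subtracting the pair
\eqref{inverse} leaves a residual of order $m+1$. After $K$ steps we have a pair
which differs from $(v^0,P)$ by terms of order $1$, and whose residual has order
$K+1$. All these functions vanish for $(x,t)\notin\operatorname{supp}P$. Let
$C(K)$ be the largest constant in the corresponding bounds \eqref{symbol}, for
at most $K$ derivatives and $\eps=1/K$. We perform $K_n$ steps, where
$K_n\to\infty$ so slowly that $C(K_n)\le n$ for large $n$. By \eqref{scales},
the resulting pair $(v,p)$ still differs from $(v^0,P)$ by terms of order $1$,
and its residual $R$ is $O(\delta_n^\infty)$.

Let $\chi=\chi(y/H)$ be a cutoff, equal to $1$ for $y\le3H/2$ and to $0$ near
$y=2H$ and above. With $\Psi=\int_0^yv_\parallel$, set
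\[
V_n=\big(\p_y(\chi\Psi),-\dv_x(\chi\Psi)\big),\qquad p_n=\chi p,\qquad
r_n=\chi R,\qquad f_n=\cN(V_n,p_n)-r_n .
\]
This gives (1) and (2). For the convergence of $\|V_n\|_{L^\infty}$ when
$\gamma=0$, note that $|v^0_\parallel|\le\ell_nn^C$.

On the wall, the pressure is $P$ and the shear stress is
$\p_yv^0_\parallel=-\frac12H\nabla P$, because the correctors do not contribute.
Both are radial. So the tangential force and the torque about $0$ vanish by
symmetry, and the normal force vanishes by \eqref{reynolds}.
\end{proof}

\subsection{An exact solution}

\begin{proposition}\label{propexact}
For $n_0$ large, there are pairs $(V_n,p_n)$ as in
Proposition~\ref{propapprox}, and a pair $(w,\pi)$ which is smooth on
$\overline{\cO}\times[t_{n_0},0]$, such that
\[
u=w+\sum_{n\ge n_0}V_n,\qquad p=\pi+\sum_{n\ge n_0}p_n
\]
solves \eqref{NS} on $[t_{n_0},0)$ with the force $\sum f_n$. The pair $(u,p)$
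vanishes for $t$ near $t_{n_0}$, and $(w,\pi)$ tends to $0$ in every $C^k$ norm
as $n_0\to\infty$.
\end{proposition}

\begin{proof}
We construct by induction smooth forces $g_n=O(\delta_n^\infty)$, supported in
the interior of $I_n$, with $\|g_n\|_{L^\infty}\le\delta_n$. Suppose that
$g_{n_0},\dots,g_{n-1}$ are known. Let $\bar w$ be the solution of \eqref{NS}
with their sum as force and with $\bar w(t_{n_0})=0$. By Lemma~\ref{lemNS}(a) it
exists up to $t=0$, and $|\bar w|\le1$. It is unforced on $I_n$, so
Lemma~\ref{lemNS}(b), with $\Lambda=2n(n+1)$, gives the bounds required in
Proposition~\ref{propapprox}. This defines $V_n$, $p_n$, $f_n$ and $r_n$.

On $I_n$, let $u$ solve \eqref{NS} with the force $f_n$ and
$u(t_n)=\bar w(t_n)$. Put $\bar u=\bar w+V_n$. The difference $e=u-\bar u$
vanishes on the first half of $I_n$, and
\[
\p_te-\Delta e+\dv(e\otimes\bar u+\bar u\otimes e+e\otimes e)+\nabla\pi_e=-r_n .
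\]
Since $\bar u$ is uniformly bounded, the energy estimate gives
$\|e(t)\|_{L^2}=O(\delta_n^m)$ for every $m$. As long as $|e|\le1$,
Lemma~\ref{lemNS}(b) applied to $u$ bounds each $C^k$ norm of $e$ by a power of
$1/\delta_n$. By interpolation, $e=O(\delta_n^\infty)$. For $n_0$ large this
implies $|e|\le1/2$, so $u$ exists and the estimate holds on all of $I_n$.

The field $\bar w+e$ solves \eqref{NS} on $I_n$ with the force
\[
g_n=-r_n-\dv(e\otimes V_n+V_n\otimes e)=O(\delta_n^\infty).
\]
This closes the induction when $n_0$ is large.

The force $g=\sum g_n$ is smooth up to $t=0$, and tends to $0$ in every $C^k$
norm as $n_0\to\infty$. Let $(w,\pi)$ be the corresponding solution, with $\pi$
of mean zero, extended by zero before $t_{n_0}$. By uniqueness, $w=\bar w+e$ on
each $I_n$. Lemma~\ref{lemNS} and interpolation give its smoothness and its
smallness.
\end{proof}

\section{Definition of the solid and of an admissible deformation}
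\label{secsolid}
Fix a smooth bounded convex domain $\Sigma\subset\{y>0\}$ whose closure lies in
a ball where $\cO$ coincides with $\{y>0\}$, and which contains a cylinder
$\{|x|<r_0,\ 0<y<r_0\}$. It serves as a reference configuration. We first define
the motion of its flat face.

\subsection{A material surface close to the graph of $H$}
In the variables $x$ and $\eta=y-H(x,t)$, the trajectories of $u$ solve
\begin{equation}\label{ode}
\dot x=a(x,\eta,t),\qquad\dot\eta=b(x,\eta,t),
\end{equation}
where $a=u_\parallel$ and $b=u_\perp-\p_tH-u_\parallel\cdot\nabla H$ are
evaluated at $y=H+\eta$. The field $w$ is smooth, divergence-free and zero on
the wall, so $w_\parallel\prec\delta$ and $w_\perp\prec\delta^2$. Use the
notation \eqref{symbol} for $|\eta|\le H/2$, with $\eta$ in place of $y$. Then
\eqref{trace}, Proposition~\ref{propapprox}(2) and $\dv u=0$ give
\begin{equation}\label{ab}
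a\prec\delta^\gamma,\quad b\prec\delta,\quad a|_{\eta=0}\prec\delta,\quad
b|_{\eta=0}\prec\delta^{2-\gamma},\quad\p_\eta b=-\dv_xa .
\end{equation}

Below, \emph{regular} means smooth in $t\in[t_{n_0},0]$ with values in
$C^{d,\alpha}$ in case (i), and with values in $C^\infty$ in case (ii).
\emph{Small} means tending to zero in that space as $n_0\to\infty$.

\begin{proposition}\label{propsurface}
For $n_0$ large there is a regular map $Z(\xi,t)$, defined for $|\xi|\le r_0/2$,
such that $Z-(\xi,0)$ is small, each $Z(\xi,\cdot)$ is a trajectory of $u$ for
$t<0$, and $Z(\xi,0)=(\xi,H(\xi,0))$. If $Z=(x,H(x,t)+\eta)$, then
$|\eta|\le H(x,t)/4$, and
\begin{equation}\label{Ztime}
|\p_t^k(Z-(\xi,0))|\le C_{k,\eps}\,\delta(\xi,t)^{1-\eps}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $N>n_0$ and solve \eqref{ode} backward from $(x,\eta)=(\xi,0)$ at time
$t_N$. All the bounds below are independent of $N$. We write
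$\delta=\delta(\xi,t)$. The number $\eps>0$ is arbitrarily small and may change
from line to line.

\emph{Step 1: Size of the solution.} Suppose that
$|x-\xi|\le\delta^{3/4}$ and $|\eta|\le\delta^{2-\gamma-1/8}$ on some interval
$[t,t_N]$. By \eqref{scales}, the indices which define $\delta(x,t)$ and
$\delta(\xi,t)$ differ by at most one. So the two weights are interchangeable in
\eqref{symbol}, and $|\eta|\le H/4$. Taylor's formula and \eqref{ab} give
\[
|b|\le C\delta^{-\eps}\big(\delta^{2-\gamma}+\delta^{1-\gamma}|\eta|
+\delta^{-1}\eta^2\big)\le C\delta^{2-\gamma-\eps}.
\]
Since $\delta$ is nonincreasing in time, integration from $t_N$ gives
$|\eta|\le C\delta^{2-\gamma-\eps}$. Then
\[
|a|\le C\delta^{-\eps}(\delta+\delta^{\gamma-1}|\eta|)\le C\delta^{1-\eps},
\]
and $|x-\xi|\le C\delta^{1-\eps}$. For $n_0$ large these bounds improve the ones
assumed, so they hold on $[t_{n_0},t_N]$. Using \eqref{ab} again, we find that
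along the solution
\begin{equation}\label{along}
|\nabla_x^j\p_\eta^i\p_t^ka|+\delta^{\gamma-1}|\nabla_x^j\p_\eta^i\p_t^kb|
\le C\delta^{1-\gamma j-(2-\gamma)i-\eps},\qquad
|\p_\eta b|\le C\delta^{1-\gamma-\eps}.
\end{equation}

\emph{Step 2: Derivatives.} Let $j\le d+1$ in case (i), and let $j$ be arbitrary
in case (ii). Put
\[
M_j(\xi,t)=\sup_{t\le s\le t_N}\delta(\xi,s)^{1-\gamma j-\eps}.
\]
For small $\eps$ this is $\delta^{1-\gamma j-\eps}$, except for $j=d+1$ in case
(i). We claim that
\begin{equation}\label{claim}
|\nabla_\xi^j\p_t^k(x-\xi)|\le CM_j,\qquad
|\nabla_\xi^j\p_t^k\eta|\le C\delta^{1-\gamma}M_j .
\end{equation}
Take first $k=0$, and argue by induction on $j\ge1$. For $1\le i<j$ we know that
\[
|\nabla_\xi^ix|\le C\delta^{\gamma-\gamma i-\eps},\qquad
|\nabla_\xi^i\eta|\le C\delta^{2-\gamma-\gamma i-\eps}.
\]
By the chain rule and \eqref{along}, the derivatives
$x^{(j)}=\nabla_\xi^j(x-\xi)$ and $\eta^{(j)}=\nabla_\xi^j\eta$ satisfy
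\begin{align*}
|\p_tx^{(j)}|&\le C\delta^{-\eps}\big(\delta^{1-\gamma}|x^{(j)}|
+\delta^{\gamma-1}|\eta^{(j)}|+\delta^{1-\gamma j}\big),\\
|\p_t\eta^{(j)}|&\le C\delta^{-\eps}\big(\delta^{2-2\gamma}|x^{(j)}|
+\delta^{1-\gamma}|\eta^{(j)}|+\delta^{2-\gamma-\gamma j}\big),
\end{align*}
and they vanish at $t_N$. Let $m(t)=\sup_{[t,t_N]}|x^{(j)}|$. Gronwall's lemma
in the second inequality gives
\[
|\eta^{(j)}|\le C\big(\delta^{2-2\gamma-\eps}m+\delta^{1-\gamma}M_j\big).
\]
The first inequality then becomes $|\p_tx^{(j)}|\le C(m+M_j)$. As $M_j$ is
nonincreasing in time, we obtain $m\le CM_j$, and \eqref{claim} follows for
$k=0$. To pass from $k$ to $k+1$, apply $\nabla_\xi^j\p_t^k$ to \eqref{ode} and
use \eqref{along}: the right-hand side contains only derivatives which have
already been estimated. Since $H\prec\delta$, we conclude that
\[
|\nabla_\xi^j\p_t^k(Z-(\xi,0))|\le CM_j .
\]

\emph{Step 3: Passage to the limit.} In case (ii), each derivative of
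$Z-(\xi,0)$ is $O(\delta_{n_0}^{1/2})$. In case (i), those of order at most $d$
in $\xi$ are bounded by a positive power of $\delta_{n_0}$. Moreover
$\delta(\xi,s)\ge C^{-1}\min(|\xi|,\ell_{n_0})^{1/\gamma}$. Thus, for
$\alpha<\alpha'<1/\gamma-d$, the function $G=\nabla_\xi^d\p_t^kZ$ satisfies
\[
|G|\le C\ell_{n_0}^{\alpha'},\qquad
|\nabla_\xi G|\le C\min(|\xi|,\ell_{n_0})^{\alpha'-1}.
\]
So $G$ is bounded in $C^{0,\alpha'}$, and by interpolation it tends to zero in
$C^{0,\alpha}$ as $n_0\to\infty$.

By the Arzel\`a-Ascoli theorem, a subsequence converges as $N\to\infty$. The
limit consists of trajectories of $u$ and has the same bounds in these spaces.
All its time derivatives are bounded, so it extends regularly to $t=0$. Finally
$|x-\xi|+|\eta|\le C|t|$, which gives its value at $t=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thB}}
\emph{The solid.} Let $\Theta_t$ be the flow of $w$, normalized by
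$\Theta_0=\mathrm{Id}$. For $|\xi|\ge r_0/4$ the trajectories above do not meet
the supports of the $V_n$, so $Z(\xi,t)=\Theta_t(\xi,\delta_{n_0})$. Take a
cutoff $\chi(y)$ equal to $1$ near $0$ and to $0$ for $y\ge r_0/2$. On
$\overline{\Sigma}$ define
\[
\cZ_t(\xi,y)=\Theta_t(\xi,y+\delta_{n_0})
+\chi(y)\big[Z(\xi,t)-\Theta_t(\xi,\delta_{n_0})\big],
\]
the bracket being extended by zero. The map $\cZ-\mathrm{Id}$ is regular and
small. As $\Sigma$ is convex, each $\cZ_t$ is an embedding. We set
$\cS(t)=\cZ_t(\Sigma)$, and we take $\cS=\cS(t_{n_0})$ as the initial solid.

Every point of $\p\cS(t)$ moves with the velocity $u$. This is
Proposition~\ref{propsurface} on the central part of the face, and $u=w$ on the
rest of the boundary. Since $\dv u=0$ in $\cO$, the volume of $\cS(t)$ is
constant. In $\{|x|<r_0/3,\ y<r_0/2\}$ the solid is the region above a graph,
whose height lies between $3H/4$ and $5H/4$. Hence it stays away from the wall
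for $t<0$, and at $t=0$ it touches the wall at the origin only. Also, $\cS(t)$
contains the support of $f_n(\cdot,t)$. Thus $(u,p)$ solves the unforced
equations \eqref{first} in $\cF(t)$.

\emph{The hydrodynamic force is smooth.} Let $(\kappa_i)$ be a basis of the
rigid fields, and set
\[
\Pi_i(t)=-\int_{t_{n_0}}^t\int_{\p\cS(s)}\sigma(u,p)\nn\cdot\kappa_i
\dd\Gamma\dd s .
\]
The balance of momentum in the fluid and Proposition~\ref{propapprox}(3) give,
for $t\in I_n$,
\[
\Pi_i(t)=\int_{t_{n_0}}^t\int_{\p\cO}\sigma(w,\pi)\nn\cdot\kappa_i\dd\Gamma\dd s
-\int_{\cF(t)}w\cdot\kappa_i-\int_{\cF(t)}V_n\cdot\kappa_i .
\]
The first term is smooth on $[t_{n_0},0]$ and small. So is the second, as one
sees by writing $\int_{\cF(t)}=\int_{\cO}-\int_{\cZ_t(\Sigma)}$. The last
integral equals
\[
\int\det\nabla_\xi Z_\parallel
\int_0^{Z_\perp}(V_n\cdot\kappa_i)(Z_\parallel,y,t)\dd y\dd\xi .
\]
It vanishes near the ends of $I_n$. By \eqref{Ztime} and
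Proposition~\ref{propapprox}(2), it is $O(\delta_n^{1/2})$ together with each of
its time derivatives. Therefore $\Pi_i$ is smooth up to $t=0$, and small.

\emph{Newton's laws.} We satisfy them by a small motion in the interior of the
solid. Choose fields $\varphi_i\in C_c^\infty(\Sigma)$ such that
$\rho_{\cS}\int\varphi_i\cdot\kappa_j$ is the identity matrix. For $n_0$ large
they are supported in $\cS$. Put
\[
X(z,t)=\cZ_t\circ\cZ_{t_{n_0}}^{-1}(z)+\sum_ic_i(t)\,\varphi_i(z),
\]
and require that
\[
\rho_{\cS}\int_{\cS}\p_tX\cdot\kappa_j(X)\dd z=\Pi_j(t)\ \text{ for all }j,
\qquad c(t_{n_0})=0 .
\]
This is a differential system $\mathbb{M}(c,t)\,c'=\mathbb{F}(c,t)$, smooth up
to $t=0$. The matrix $\mathbb{M}$ is close to the identity for $c$ near $0$, and
$\mathbb{F}$ is small. So for $n_0$ large it has a small smooth solution on
$[t_{n_0},0]$. The maps $X(\cdot,t)$ are then embeddings. Their boundary values
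have not changed, and neither have their images. They satisfy \eqref{newton}.

Lemma~\ref{lemframe} now provides $h$, $\omega$ and an admissible deformation
$X^*$, which is regular and has a small displacement. Together with $(u,p)$ they
form a strong solution of \eqref{first}--\eqref{last}. Everything is at rest for
$t$ near $t_{n_0}$. Taking $n_0>1/T$, we extend the solution by rest to
$[-T,t_{n_0}]$ and translate time back.

\emph{The energy.} The velocities $h'$ and $\omega$ are smooth up to the contact
time, and $u$ is bounded by Propositions~\ref{propapprox} and~\ref{propexact}.
We have $|\nabla V_n|\le C\delta_n^{\gamma-1-\eps}$, and the support of
$V_n(\cdot,t)$ has volume at most $C\delta_n^{1+\gamma(d-1)-\eps}$. Hence
\[
\|\nabla V_n(t)\|_{L^2}^2\le C\delta_n^{\gamma(d+1)-1-3\eps}.
\]
In case (i) the exponent is positive for small $\eps$, so \eqref{energy} holds.
In case (ii) the deformation is smooth and the contact set is a single point, so
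\eqref{energy} fails by Theorem~\ref{thA}. As the velocities are bounded, the
dissipation is infinite. \qed

\end{document}
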